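# THE PRICE OF NONEXPANSIVENESS FOR VARIATIONAL INEQUALITIES WITH LINEARIZED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trang, Thanh, Thach and Anh built solution mappings for variational inequalities with $m$ smooth convex constraints from a single linearization of the constraints at the current point. Their mappings are quasi-nonexpansive, with step sizes independent of $m$. We study the cost of making such a mapping nonexpansive. Let the cost mapping be $\eta$-strongly monotone and Lipschitz continuous, and let $\Lambda$ be a multiplier bound times the Lipschitz constant of the constraint gradients. Assume that the space is infinite-dimensional, that $m\ge4$, and that $\Lambda/\eta$ exceeds an absolute constant. We prove that every rule producing nonexpansive solution mappings from one such linearization has worst-case contraction factor at least $1-O\big(\eta(\log\log m)^3/(\Lambda\log m)\big)$, even with full knowledge of the cost mapping. If also $\Lambda/\eta\ge\log_2m$, its iterates need $\Omega\big(\Lambda\log m/(\eta(\log\log m)^3)\big)$ steps in the worst case to halve the error. We construct contractive solution mappings that match both bounds up to the factor $(\log\log m)^3$.

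**Keywords.** Linearized constraints; Lower bound; Nonexpansive mapping; Quasi-nonexpansiveness; Variational inequalities.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 65K15, 90C60.

## 1. Introduction

Let $\mathscr H$ be a real Hilbert space, let $I=\{1,\dots,m\}$, and let $\mathbb Q=\{x\in\mathscr H:c_i(x)\le0,\ i\in I\}$, where the functions $c_i$ are smooth and convex. For a cost mapping $\mathscr A:\mathscr H\to\mathscr H$, Problem VI$(\mathbb Q,\mathscr A)$ reads:
$$\text{Find } q\in\mathbb Q\text{ such that }\langle\mathscr A(q),x-q\rangle\ge0,\quad\forall x\in\mathbb Q.$$
We write $\Theta$ for its solution set and $\mathscr P_C$ for the metric projection onto a closed convex set $C$.

Many methods avoid $\mathscr P_{\mathbb Q}$ by linearizing the constraints. Examples are the linearization method of Pshenichnyj [9], the relaxed projection method of Fukushima [4], and the constrained gradient method of Zhang, He and Muehlebach [15]. Lower complexity bounds in this setting were given by Zhang and Lan [16] for convex programs and by Yao et al. [14] for variational inequalities. Those bounds do not distinguish nonexpansive iterations from other ones.

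The distinction matters in the solution mapping approach. If $\mathscr A$ is $\eta$-strongly monotone and $L$-Lipschitz continuous, then $x\mapsto\mathscr P_{\mathbb Q}[x-\chi\mathscr A(x)]$ is a contraction for small $\chi>0$. So the theory of nonexpansive mappings applies to it, including the sharp rate for Halpern's iteration [6]. Trang, Thanh, Thach and Anh [12] replaced $\mathbb Q$ by
$$C_x=\{y:c_i(x)+\langle\nabla c_i(x),y-x\rangle\le0,\ i\in I\}$$
and studied two mappings:

- $\Psi^\chi(x)=\mathscr P_{C_x}[x-\chi\mathscr A(x)]$;
- $T^{\chi,\zeta}(x)=\mathscr P_{W_x}[x-\chi\zeta\mathscr A(y)]$, where $y=\Psi^\chi(x)$ and $W_x=\{w:\langle x-\chi\mathscr A(x)-y,w-y\rangle\le\gamma\|x-y\|^2\}$.

Let $\Lambda$ be the curvature constant defined in Section 2, which is $2M\mathscr L$ in their notation. Their Theorem 2.4, with $\tau=\eta/(2L)$, gives
$$\|\Psi^\chi(x)-q\|^2\le(1-\chi\eta)\|x-q\|^2\qquad\text{for }0<\chi<\frac1{L^2/\eta+\Lambda}.\tag{1.1}$$
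This estimate does not involve $m$, but it compares $x$ only with the solution $q$. We ask whether some mapping built from the same information satisfies it for all pairs of points.

Our answer has three parts. *First*, there is such a mapping if $\Lambda$ in (1.1) is replaced by $\Lambda(1+16\ln(m+1))$ (Theorem 2.1). *Second*, in infinite dimensions and for $\Lambda\ge2150\eta$, this logarithm is necessary up to a factor $(\log\log m)^3$ (Theorem 3.1). This is our main result. It covers all nonexpansive solution mappings whose value at $x$ uses the constraints only through $c_i(x)$ and $\nabla c_i(x)$, even when the problem is to project a known point onto $\mathbb Q$. *Third*, $\Psi^\chi$ and $T^{\chi,\zeta}$ can fail to be Lipschitz continuous already for $m=2$ (Example 4.1).

Several ingredients are classical. The construction combines exact penalization [9] with entropic smoothing [8]. It lets the smoothing parameter be proportional to $\|x-y\|^2$, like the slack in $W_x$. The lower bound uses averaging by invariant means [2] and the Hamming cube method of Enflo [3]. It was suggested by the known obstructions to continuous selection from convex sets [13] and to Lipschitz extension [5]. Example 4.1 is an instance of Robinson's observation [10] that solutions of parametric quadratic programs need not be Lipschitz continuous. We know of no earlier lower bound that separates nonexpansive from quasi-nonexpansive solution mappings in terms of $m$.

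Section 2 states the assumptions and constructs the new mappings. Section 3 proves the lower bounds. Section 4 discusses computation and gives the example.

## 2. Nonexpansive Solution Mappings

We write $t_+=\max\{t,0\}$ and use the following assumptions, with constants $L,L_c,M>0$.

- $(C_1)$ $\Theta\ne\emptyset$.
- $(C_2)$ $\mathscr A$ is monotone and $L$-Lipschitz continuous on $\mathscr H$.
- $(C_3)$ Each $c_i$ is convex and has an $L_c$-Lipschitz gradient, and Slater's condition holds.
- $(C_4)$ $\|\mathscr A(x)\|\le M\|v\|$ for all $x\in\mathbb Q$ and $v\in\operatorname{conv}\{\nabla c_i(x):c_i(x)=0\}$.

We put $\Lambda=ML_c$. This section, like [12], uses $(C_4)$ only at solutions. The problems in Section 3 satisfy it on all of $\mathbb Q$. Our theorems therefore hold with either form of $(C_4)$.

**Definition 2.1.** Fix $m$, $M$, $L_c$ and $0<\eta\le L$. Let $\mathcal P$ be the class of problems satisfying $(C_1)$–$(C_4)$ in which $\mathscr A$ is $\eta$-strongly monotone. A *linearization rule* assigns to each problem in $\mathcal P$ a mapping $S:\mathscr H\to\mathscr H$ such that:

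- $S$ fixes the unique solution $q$;
- if two problems have the same cost mapping and the same data $(c_i(x),\nabla c_i(x))_{i\in I}$ at a point $x$, then their mappings agree at $x$.

The rule is *nonexpansive* if all its mappings satisfy $\|S(x)-S(x')\|\le\|x-x'\|$ for all $x,x'\in\mathscr H$.

Both $\Psi^\chi$ and $T^{\chi,\zeta}$ are linearization rules. A rule may use the parameters of $\mathcal P$, the whole mapping $\mathscr A$, and unlimited computation.

We recall two standard facts.

**Lemma 2.1.** (See [1, Chapter 18] and [7, Theorem 2.1.5].) *If $f:\mathscr H\to\mathbb R$ is convex and has an $L_f$-Lipschitz gradient, then*
$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\frac1{2L_f}\|\nabla f(x)-\nabla f(x')\|^2,\quad\forall x,x'\in\mathscr H.$$

**Lemma 2.2.** *Under $(C_3)$ and $(C_4)$, each $q\in\Theta$ has multipliers $\lambda_i\ge0$ with $\mathscr A(q)+\sum_i\lambda_i\nabla c_i(q)=0$, $\lambda_ic_i(q)=0$ and $\sum_i\lambda_i\le M$.*

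*Proof.* If $\mathscr A(q)=0$, take $\lambda=0$. Otherwise Slater's condition gives multipliers, and $(C_4)$ applied to $v=\sum_i\lambda_i\nabla c_i(q)/\sum_i\lambda_i\neq0$ bounds their sum. □

Put $f_0=0$ and $f_i=2Mc_i$ for $i\in I$. Let $\Delta$ be the set of probability vectors $p=(p_0,\dots,p_m)$, and define
$$\nu=\ln(m+1),\qquad\Lambda_m=\Lambda(1+16\nu),\qquad K(p)=2\nu+\sum_{i=0}^mp_i\ln p_i,\qquad R(p)=\frac{K(p)^2}{2\nu}.$$
Then $\nu\le K\le2\nu$ on $\Delta$, and $R$ is continuous and convex. Given $x\in\mathscr H$, consider the following system in $(y,p)$:
$$p\in\operatorname*{argmax}_{\pi\in\Delta}\Big\{\sum_i\pi_i\big[f_i(x)+\langle\nabla f_i(x),y-x\rangle\big]-\Lambda\|x-y\|^2R(\pi)\Big\},\tag{2.1}$$
$$y=x-\chi\Big[\mathscr A(w)+\sum_ip_i\nabla f_i(x)\Big].\tag{2.2}$$
We write $y=S^\chi(x)$ for the choice $w=x$, and $y=\widetilde S^\chi(x)$ for the choice $w=y$. The first mapping uses only $\mathscr A(x)$, $c_i(x)$ and $\nabla c_i(x)$, as $\Psi^\chi$ does. The second uses the resolvent of $\mathscr A$.

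**Lemma 2.3.** *Assume $(C_3)$, and let $(x,y,p)$ and $(x',y',p')$ satisfy (2.1). Put $d=x-y$ and $d'=x'-y'$. Then*
$$\Big\langle\sum_ip_i\nabla f_i(x)-\sum_ip_i'\nabla f_i(x'),\,y-y'\Big\rangle\ge-\frac{\Lambda_m}2\|d-d'\|^2.$$

*Proof.* Write $g_i=\nabla f_i(x)$, $\ell_i=f_i(x)-\langle g_i,d\rangle$ and $\mu=\Lambda\|d\|^2$, and use primes for the second triple. Put
$$\tau=\sum_i\frac{(p_i-p_i')^2}{p_i+p_i'},$$
omitting throughout the indices with $p_i=p_i'=0$. Lemma 2.1 with $L_f=2\Lambda$ gives
$$\begin{aligned}\langle g_i,y-y'\rangle-(\ell_i-\ell_i')&=f_i(x')-f_i(x)-\langle g_i,x'-x\rangle+\langle g_i-g_i',d'\rangle\\&\ge\frac{\|g_i-g_i'\|^2}{4\Lambda}+\langle g_i-g_i',d'\rangle.\end{aligned}$$
Multiply by $p_i$, add $p_i'$ times the symmetric inequality, and minimize over $g_i-g_i'$. This yields
$$\langle p_ig_i-p_i'g_i',y-y'\rangle\ge(p_i-p_i')(\ell_i-\ell_i')-\Lambda\frac{\|p_id'-p_i'd\|^2}{p_i+p_i'}.$$
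We have $2(p_id'-p_i'd)=(p_i-p_i')(d+d')-(p_i+p_i')(d-d')$ and $\sum_i(p_i-p_i')=0$. Summing over $i$ therefore gives
$$\sum_i\langle p_ig_i-p_i'g_i',y-y'\rangle\ge\langle p-p',\ell-\ell'\rangle-\frac{\Lambda\tau}4\|d+d'\|^2-\frac\Lambda2\|d-d'\|^2.\tag{2.3}$$

Let $\bar p=(p+p')/2$ and $k=|K(p)-K(p')|$. The inequality $(1+s)\ln(1+s)+(1-s)\ln(1-s)\ge s^2$ on $[-1,1]$ gives the known bound $\frac12(K(p)+K(p'))-K(\bar p)\ge\tau/4$; see [11]. Since $\nu\le K\le2\nu$, it follows that
$$R(p)+R(p')-2R(\bar p)\ge\frac{k^2}{4\nu}+\frac\tau2,\qquad|R(p)-R(p')|\le2k.$$
Comparing $p$ with $\bar p$ in (2.1) gives $\langle p-p',\ell\rangle\ge2\mu(R(p)-R(\bar p))$. Adding the symmetric inequality, we obtain
$$\langle p-p',\ell-\ell'\rangle\ge-2k|\mu-\mu'|+(\mu+\mu')\Big(\frac{k^2}{4\nu}+\frac\tau2\Big).$$
Now $(\mu-\mu')^2\le2\Lambda(\mu+\mu')\|d-d'\|^2$, so
$$2k|\mu-\mu'|\le(\mu+\mu')\frac{k^2}{4\nu}+8\nu\Lambda\|d-d'\|^2.$$
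Also $\mu+\mu'\ge\Lambda\|d+d'\|^2/2$. Hence
$$\langle p-p',\ell-\ell'\rangle\ge\frac{\Lambda\tau}4\|d+d'\|^2-8\nu\Lambda\|d-d'\|^2.$$
Inserting this in (2.3) proves the lemma. □

**Theorem 2.1.** *Assume $(C_1)$–$(C_4)$, and let $\mathscr A$ be $\eta$-strongly monotone, where $\eta=0$ is allowed.*

(i) *Suppose that $\|\mathscr A(x)-\mathscr A(x')\|^2\le L_0\langle\mathscr A(x)-\mathscr A(x'),x-x'\rangle$ for all $x,x'$. (For $\eta>0$ this holds with $L_0=L^2/\eta$.) If $0<\chi\le1/(L_0+\Lambda_m)$, then $S^\chi$ is well defined on $\mathscr H$, $\operatorname{Fix}(S^\chi)=\Theta$, and*
$$\|S^\chi(x)-S^\chi(x')\|^2\le(1-\chi\eta)\|x-x'\|^2,\quad\forall x,x'\in\mathscr H.$$

(ii) *If $0<\chi\le1/\Lambda_m$, then $\widetilde S^\chi$ is well defined on $\mathscr H$, $\operatorname{Fix}(\widetilde S^\chi)=\Theta$, and*
$$(1+2\chi\eta)\|\widetilde S^\chi(x)-\widetilde S^\chi(x')\|^2\le\|x-x'\|^2,\quad\forall x,x'\in\mathscr H.$$

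*Proof.* For fixed $x$, equation (2.2) determines $y$ as a continuous function of $p$. In case (ii) this follows from Minty's theorem. The right side of (2.1) then defines a correspondence on $\Delta$ with closed graph and nonempty convex values. By Kakutani's theorem, the system has a solution.

Take solutions at $x$ and $x'$, and define $d,d'$ as in Lemma 2.3. We have
$$\|y-y'\|^2=\|x-x'\|^2-\|d-d'\|^2-2\langle d-d',y-y'\rangle.$$
By (2.2) and Lemma 2.3,
$$\|y-y'\|^2\le\|x-x'\|^2-(1-\chi\Lambda_m)\|d-d'\|^2-2\chi\langle\mathscr A(w)-\mathscr A(w'),y-y'\rangle.$$
For $w=y$ this gives the estimate in (ii). For $w=x$, put $a=\mathscr A(x)-\mathscr A(x')$. Then $2\langle a,d-d'\rangle\le\langle a,x-x'\rangle+L_0\|d-d'\|^2$, and so
$$2\langle a,y-y'\rangle\ge\eta\|x-x'\|^2-L_0\|d-d'\|^2.$$
This gives the estimate in (i). In both cases, taking $x=x'$ shows that $y$ is unique.

Put $f=\max_{0\le i\le m}f_i\ge0$. A point $x$ is fixed if and only if some $p\in\Delta$, supported on $\{i:f_i(x)=f(x)\}$, satisfies $\mathscr A(x)+\sum_ip_i\nabla f_i(x)=0$. For $q\in\Theta$, Lemma 2.2 provides such a vector, with $p_i=\lambda_i/(2M)$ for $i\in I$.

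Conversely, let $x$ be fixed. By convexity,
$$\langle\mathscr A(x),z-x\rangle\ge\sum_ip_i\big(f_i(x)-f_i(z)\big)\ge f(x),\quad\forall z\in\mathbb Q.\tag{2.4}$$
For $q\in\Theta$ we also have $\langle\mathscr A(q),x-q\rangle\ge-\sum_i\lambda_ic_i(x)\ge-f(x)/2$. Add this to (2.4) with $z=q$. Monotonicity gives $f(x)\le0$, so $x\in\mathbb Q$. Then (2.4) shows that $x\in\Theta$. □

**Remark 2.1.** If $\Lambda\ge\eta>0$ and $\chi=1/\Lambda_m$, then $\widetilde S^\chi$ is a nonexpansive linearization rule with contraction constant at most $1-\eta/(3\Lambda_m)$. It halves the error in $\lceil3\Lambda_m/\eta\rceil$ iterations. The same orders hold for $S^\chi$ when $L^2/\eta\le\Lambda_m$.

## 3. Lower Bounds for Outer Approximation Schemes

For $m\ge4$, put
$$\Gamma=\frac{\log_2m}{(\log_2\log_2m)^3}.$$

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Let $\mathscr H$ be infinite-dimensional, $m\ge4$, $L\ge\eta>0$ and $\Lambda\ge2150\eta$. Consider any nonexpansive linearization rule on $\mathcal P$.*

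(i) *If $\|S(x)-q\|\le\varrho\|x-q\|$ for all problems in $\mathcal P$ and all $x$, then*
$$\varrho\ge1-\frac{C\eta}{\Lambda\Gamma}.$$

(ii) *If the $N$-fold iterate satisfies $\|S^N(x)-q\|\le\frac12\|x-q\|$ for all problems in $\mathcal P$ and all $x$, then*
$$N\ge c\,\frac\Lambda\eta\,\min\Big\{\Gamma,\sqrt{\Gamma\Lambda/\eta}\Big\}.$$

By Remark 2.1, part (i) is sharp up to the factor $(\log\log m)^3$. So is part (ii) when $\Lambda/\eta\ge\log_2m$. In contrast, for $L=\eta$, estimate (1.1) shows that $\Psi^\chi$ with a suitable step halves the error in $O(\Lambda/\eta)$ iterations for every $m$.

The proof needs three lemmas. Put $\kappa=\Lambda/(50\eta)\ge43$. Fix a subspace $E\subset\mathscr H$ with $2m<\dim E<\infty$, its orthogonal projection $P$, and a unit vector $\hat e\perp E$.

A *model* is a tuple $F=(F_i)_{i\in I}$ of quadratic functions on $E$ whose Hessians have all eigenvalues in $[1,\kappa]$. Let $q_F$ be the minimizer of $\max_iF_i$. For a positive integer $G$, we associate with $F$ the problem
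$$\mathscr A(x)=\eta(x+G\hat e),\qquad c_i(x)=\frac{50\eta}M\Big[F_i(Px)-\frac12\|Px\|^2-G\langle x,\hat e\rangle+\frac12(\|x\|-G)_+^2\Big].\tag{3.1}$$
Its solution is the projection of $-G\hat e$ onto $\mathbb Q$. Its cost mapping does not depend on $F$.

**Lemma 3.1.** *For all large $G$, problem (3.1) belongs to $\mathcal P$, and its solution is $q_F+O(1/G)$. Both statements are uniform over models with bounded coefficients.*

*Proof.* The bracket in (3.1) is convex and has a $\kappa$-Lipschitz gradient, so $\nabla c_i$ is $L_c$-Lipschitz. For large $G$, the bracket is at most $-G^2/2$ at $G\hat e$. Thus Slater's condition holds.

The convex function $f=\max_iF_i-\frac12\|\cdot\|^2$ satisfies $f(z)\ge-C_F(1+\|z\|)$ for some constant $C_F$. If $x\in\mathbb Q$ and $\|x\|=sG$ with $s\ge4$, then
$$\frac{sG^2}8\le\Big(\frac{(s-1)^2}2-s\Big)G^2\le C_F(1+sG),$$
which is impossible for large $G$. Hence $\|x\|\le4G$ and $\|\mathscr A(x)\|\le5\eta G$ on $\mathbb Q$.

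By convexity, each vector $v$ in $(C_4)$ satisfies $\langle v,x-G\hat e\rangle\ge25\eta G^2/M$. So $\|v\|\ge5\eta G/M$, which proves $(C_4)$.

The solution minimizes $\psi(x)=\frac12\|x\|^2+G\langle x,\hat e\rangle$ over $\mathbb Q$. Put $F^*=\max_iF_i(q_F)$. For $x\in\mathbb Q$, strong convexity gives
$$\psi(x)\ge\max_iF_i(Px)+\tfrac12\|x-Px\|^2\ge F^*+\tfrac12\|x-q_F\|^2.$$
For large $G$, the point $q_F+f(q_F)\hat e/G$ is feasible, and there $\psi=F^*+f(q_F)^2/(2G^2)$. So the solution lies within $|f(q_F)|/G$ of $q_F$. All constants used are bounded when the coefficients of $F$ are. □

Next we extract a symmetric function of the gradients from the rule. Put
$$\omega=\frac{1-\varrho}2\ \text{ in case (i)},\qquad\omega=\min\Big\{\frac1{48N},\frac{\kappa^2}{(160N)^2}\Big\}\ \text{ in case (ii)}.$$

**Lemma 3.2.** *Under either hypothesis of Theorem 3.1, there is a function $D:E^m\to E$ with the following properties.*

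(a) *$D(g)\in\operatorname{span}\{g_i:i\in I\}$.*

(b) *Let $b\in E\setminus\{0\}$. Suppose that $g_i-b\perp b$ for all $i$, and $\min_i\|g_i-b\|\le\|b\|$. Then*
$$\|D(g)\|^2\le\frac{10}\kappa\langle D(g),b\rangle,\qquad\langle D(g),b\rangle\ge\omega\|b\|^2.$$

(c) *Let $e\in E$ be a unit vector and $\delta>0$. Suppose that, for all $i$,*
$$\langle g_i,e\rangle=\langle g_i',e\rangle=\delta h_i,\qquad h_i\pm\frac{\|g_i-g_i'\|}{2\delta}\in[1,\kappa].$$
*Then*
$$\|\mathscr P_{e^\perp}(D(g)-D(g'))\|^2\le4\delta\langle D(g)+D(g'),e\rangle.$$

*Proof.* *Step 1: the displacement.* Say that a model *has data $g$ at $x\in E$* if $F_i(x)=0$ and $\nabla F_i(x)=g_i$ for all $i$. For large $G$, all such models give the same vector $d_G=x-S(x)$ in problem (3.1), by Definition 2.1.

The model with these data and identity Hessians satisfies $\|x-q_F\|\le\|g_1\|$. Hence $\|d_G\|\le2\|g_1\|+o(1)$. Fix a free ultrafilter on the positive integers, and take all limits in $G$ along it. Define
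$$d(x,g)=\lim Pd_G.$$
Then $\|d(x,g)\|\le2\|g_1\|$.

*Step 2: $d=d(x,g)$ satisfies (b).* Choose $j$ with $\|g_j-b\|\le\|b\|$. For $\theta\in[5/\kappa,1/2]$, put
$$\xi=g_j-\theta b,\qquad H=\mathrm{Id}+\frac{\xi\otimes\xi}{\theta(1-\theta)\|b\|^2}.$$
Then $H(\theta b)=g_j$. Since $\|\xi\|^2\le2\|b\|^2$, we have $\|H\|\le1+4/\theta\le\kappa$.

Take the model with data $g$ at $x$ in which $F_j$ has Hessian $H$ and all other Hessians are the identity. The function $F_j$ attains its minimum $-\theta\|b\|^2/2$ at $x-\theta b$. There the other functions equal $(\theta^2/2-\theta)\|b\|^2$, which is smaller. So $q_F=x-\theta b$.

Nonexpansiveness and $S(q)=q$ give $\|d_G\|^2\le2\langle d_G,x-q\rangle$. With $\theta=5/\kappa$ we obtain
$$\|d\|^2\le\lim\|d_G\|^2\le\frac{10}\kappa\langle d,b\rangle.\tag{3.2}$$
In particular, $\beta:=\langle d,b\rangle/\|b\|^2\ge0$. It remains to prove $\beta\ge\omega$.

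**Case (i).** Here $\langle d_G,x-q\rangle\ge(1-\varrho)\|x-q\|^2$. The choice $\theta=1/2$ gives $\beta\ge(1-\varrho)/2$.

**Case (ii).** Put $e=b/\|b\|$ and use instead the model
$$F_i(x+z)=\langle g_i,z\rangle+\tfrac12\langle z,e\rangle^2+\tfrac\kappa2\|\mathscr P_{e^\perp}z\|^2.$$
Let $x^k=S^k(x)$ for $0\le k\le N$. These points stay bounded as $G\to\infty$. Put
$$r_k=\langle x^k-q_F,e\rangle,\qquad s_k=\|\mathscr P_{e^\perp}(x^k-q_F)\|.$$
The function $\max_iF_i$ splits along $e$ and $e^\perp$. This gives $r_0=\|b\|$ and $s_0\le\|g_j-b\|/\kappa\le\|b\|/\kappa$.

Add $\frac{\kappa-1}2\langle\,\cdot-x^k,e\rangle^2$ to every $F_i$. The result is a model with minimizer $q_F+(1-1/\kappa)r_ke$. Its constraints have the same values and gradients at $x^k$, so its mapping also sends $x^k$ to $x^{k+1}$. By nonexpansiveness and Lemma 3.1,
$$s_{k+1}^2+\big(r_{k+1}-r_k+r_k/\kappa\big)^2\le s_k^2+r_k^2/\kappa^2+o(1).$$
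Expanding and using $\kappa\ge1$, we get
$$s_{k+1}^2+r_{k+1}^2/\kappa\le s_k^2+r_k^2/\kappa+o(1).$$
Thus $s_k^2+r_k^2/\kappa\le2\|b\|^2/\kappa$ for $k\le N$ and large $G$. The components of $x-x^k$ along $e$ and $e^\perp$ therefore have norms at most $3\|b\|$ and $3\|b\|/\sqrt\kappa$.

Since $\|x^{k+1}-x^1\|\le\|x^k-x\|$ and $x^1=x-d_G$, we have
$$\begin{aligned}\|x^{k+1}-x\|^2-\|x^k-x\|^2&\le2\langle d_G,x-x^{k+1}\rangle\\&\le6|\langle d_G,b\rangle|+6\|d_G\|\|b\|/\sqrt\kappa.\end{aligned}$$
The hypothesis gives $\|x^N-x\|\ge\|b\|/2-o(1)$. Summing over $k<N$ and using (3.2), we obtain
$$\tfrac14\le N\big(6\beta+20\sqrt\beta/\kappa\big).$$
One of the two terms on the right is at least $1/8$, so $\beta\ge\omega$.

*Step 3: two points in one model.* Assume the hypotheses of (c), and let $U$ be the reflection of $E$ in $e^\perp$. Define
$$F_i(x+z)=\tfrac12\langle g_i+Ug_i',z\rangle+\tfrac{h_i}2(\|z\|^2-\delta^2)+\tfrac1{2\delta}\langle g_i-g_i',z\rangle\langle e,z\rangle.$$
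Both $g_i+Ug_i'$ and $g_i-g_i'$ are orthogonal to $e$. The eigenvalues of the Hessian are $h_i$ and $h_i\pm\|g_i-g_i'\|/(2\delta)$, so this is a model. It has data $g$ at $x+\delta e$ and data $Ug'$ at $x-\delta e$. Nonexpansiveness gives
$$\|2\delta e-d(x+\delta e,g)+d(x-\delta e,Ug')\|\le2\delta.\tag{3.3}$$

*Step 4: continuity in $g$.* Let $g\ne g'$ be arbitrary. Since $\dim E>2m$, there is a unit vector $e\in E$ orthogonal to all $g_i$ and $g_i'$. Put $\delta=4\max_i\|g_i-g_i'\|/\kappa$. The two models
$$F_i(x+z)=\langle g_i,z\rangle+\tfrac\kappa4\|z\|^2,\qquad F_i'(x+z)=\langle g_i',z\rangle+\tfrac\kappa4\|z\|^2+\tfrac1\delta\langle g_i-g_i',z\rangle\langle e,z\rangle$$
have the same values and gradients at $x+\delta e$. Their mappings agree at that point, and both are nonexpansive. Hence
$$\|d(x,g)-d(x,g')\|\le2\delta=\frac8\kappa\max_i\|g_i-g_i'\|.$$

*Step 5: averaging.* The bounded real functions on any abelian group admit a translation-invariant mean. Apply such a mean on $E$, coordinatewise, to $x\mapsto d(x,g)$, and call the result $\bar d(g)$. A mean lies in the closed convex hull of the values. Hence $\bar d$ is Lipschitz continuous, satisfies (b), and satisfies (3.3) with the first arguments removed.

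Now put
$$D(g)=\int_{O(E)}V^{-1}\bar d(Vg)\,dV,$$
where $dV$ is the Haar probability measure on the orthogonal group. The hypotheses of (b) and (c) are orthogonally invariant. By convexity, $D$ still satisfies (b) and (3.3). Moreover, $D(Vg)=VD(g)$ for all $V\in O(E)$.

Taking for $V$ the reflection in $\operatorname{span}\{g_i\}$ proves (a). Finally, (3.3) becomes $\|2\delta e-D(g)+UD(g')\|\le2\delta$, that is,
$$\big(2\delta-\langle D(g)+D(g'),e\rangle\big)^2+\|\mathscr P_{e^\perp}(D(g)-D(g'))\|^2\le4\delta^2.$$
This implies (c). □

We now construct the hard gradients. They encode $J$ vertices of an $n$-dimensional cube, one at each scale $2^j$. Changing one coordinate of the $j$th vertex moves every gradient by only $O(2^j/n)$. It moves a vector of length $2^j$ that records this vertex by about $2^j/\sqrt n$. The next lemma exploits this mismatch.

**Lemma 3.3.** *Let $J\ge1$, $n=2^J$, $m\ge2^{Jn}$ and $\dim E\ge Jn^2+J+2$. If $\kappa\ge43$ and $D$ satisfies (a)–(c), then*
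$$\omega\le\frac{(1800J)^2}{n\kappa}.$$

*Proof.* *Step 1: the gradients.* Let $\Sigma=\{\pm n^{-1/2}\}^n$. In $E$, choose mutually orthogonal subspaces $E_1,\dots,E_J$, each identified with the $n\times n$ matrices under the Frobenius inner product. Choose orthonormal vectors $e_*,e_0,e_1,\dots,e_J$ orthogonal to these subspaces.

For $\sigma\in\Sigma$, let $\phi_j(\sigma)=\sigma\sigma^\top-\mathrm{Id}/n\in E_j$. Then $\phi_j$ has mean zero on $\Sigma$, and
$$\|\phi_j(\sigma)\|\le1,\qquad\langle\phi_j(\sigma),\phi_j(\sigma')\rangle=\langle\sigma,\sigma'\rangle^2-1/n.$$
For $1\le j\le J$, define
$$a_j(t)=\big(2^{j-1}-\operatorname{dist}(t,[2^j,2^{j+1}])\big)_+.$$
Each $a_j$ is $1$-Lipschitz and is positive only on $(2^{j-1},5\cdot2^{j-1})$. So at most three of these functions are nonzero at any point.

For $u,v\in\Sigma^J$, put
$$\begin{aligned}t=t(u,v)&=\max\Big\{2,\ \max_{1\le j\le J}2^{j+2}\big(1-\langle u_j,v_j\rangle^2\big)\Big\}\in[2,4n],\\w(u,v)&=te_0+\sum_{j=1}^Ja_j(t)\phi_j(u_j),\\z(v)&=\frac4ne_0+\sum_{j=1}^J2^{2-j}\phi_j(v_j).\end{aligned}$$
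We claim that
$$1\le\langle z(v),w(u,v)\rangle\le22.\tag{3.4}$$
This inner product equals
$$\frac{4t}n+\sum_j2^{2-j}a_j(t)\Big(\langle u_j,v_j\rangle^2-\frac1n\Big).$$
The coefficients $2^{2-j}a_j(t)$ lie in $[0,2]$, and at most three are nonzero. This gives the upper bound $16+6$. Since $4t-6\ge t$, it also gives the lower bound
$$\frac tn+\sum_j2^{2-j}a_j(t)\langle u_j,v_j\rangle^2.$$
If $t\ge n$, the first term is at least $1$. Otherwise $t\in[2^j,2^{j+1}]$ for some $1\le j\le J$. Then $2^{2-j}a_j(t)=2$, and the definition of $t$ forces $\langle u_j,v_j\rangle^2\ge1/2$. This proves (3.4).

Put
$$h(u,v)=2\langle z(v),w(u,v)\rangle-1\in[1,43],\qquad b_j=\frac{48\cdot2^j}n,\qquad b=\sum_{j=1}^Jb_je_j,$$
so that $48^2\le\|b\|^2\le3072$. Define
$$g^v_u=w(u,v)+\frac{h(u,v)}ne_*+b.$$
Using a fixed surjection $I\to\Sigma^J$, we regard $g^v=(g^v_u)_u$ as an element of $E^m$. Write
$$D^v=D(g^v),\qquad\beta^v=\frac{\langle D^v,b\rangle}{\|b\|^2},\qquad\beta=\mathbb E\beta^v,$$
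where $\mathbb E$ is the average over $v\in\Sigma^J$.

*Step 2: inequalities at one vertex.* We have $g^v_u-b\perp b$ for all $u$. Since $t(v,v)=2$,
$$\|g^v_v-b\|^2\le5+(43/2)^2<\|b\|^2.$$
Thus (b) applies and gives
$$\beta^v\ge\max\{\omega,0\},\qquad\|D^v\|\le176\sqrt{\beta^v/\kappa}.\tag{3.5}$$

Every vector $g=g^v_u$ satisfies the linear relations
$$\langle g,e_j\rangle=b_j\frac{\langle g,b\rangle}{\|b\|^2}\quad(1\le j\le J),\qquad n\langle g,e_*\rangle=2\langle g,z(v)\rangle-\frac{\langle g,b\rangle}{\|b\|^2}.$$
By (a), so does $D^v$. Apply (c) with $g=g'=g^v$, $e=e_*$, $\delta=1/n$ and $h_u=h(u,v)\in[1,\kappa]$. It gives $\langle D^v,e_*\rangle\ge0$. Therefore
$$\langle D^v,e_j\rangle=b_j\beta^v,\qquad\beta^v\le2\langle D^v,z(v)\rangle.\tag{3.6}$$

*Step 3: inequalities along an edge.* Let $v'$ differ from $v$ in one coordinate of $v_j$. Then $\langle u_j,v_j\rangle^2$ changes by at most $4/n$, so $t$ changes by at most $b_j/3$. At most six of the coefficients $a_k(t)$ change. Using $b_j\ge96/n$, we find
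$$\|g^v_u-g^{v'}_u\|^2\le\tfrac79b_j^2+(42/n)^2\le b_j^2.$$
We may therefore apply (c) with $e=e_j$, $h_u=\kappa/2$ and $\delta=2b_j/\kappa$. Since $E_j\perp e_j$, it gives
$$\|\mathscr P_{E_j}(D^v-D^{v'})\|^2\le\frac{8b_j^2}\kappa(\beta^v+\beta^{v'}).\tag{3.7}$$

*Step 4: averaging over the cube.* For a function $Y$ from $\Sigma$ to a Hilbert space, the Walsh expansion gives the Poincaré inequality
$$\mathbb E\|Y-\mathbb EY\|^2\le\frac14\sum_{k=1}^n\mathbb E\|Y(\sigma)-Y(\sigma^{(k)})\|^2,$$
where $\sigma^{(k)}$ is $\sigma$ with its $k$th sign changed. Apply it to $v_j\mapsto\mathscr P_{E_j}D^v$, and average over the other blocks of $v$. The function $\phi_j$ has mean zero and norm at most $1$. So the Cauchy–Schwarz inequality and (3.7) yield
$$\mathbb E\langle D^v,\phi_j(v_j)\rangle\le\Big(\frac n4\cdot\frac{16b_j^2\beta}\kappa\Big)^{1/2}=96\cdot2^j\sqrt{\frac\beta{n\kappa}}.$$
Now average the inequality in (3.6), and bound the $e_0$ term by (3.5). Since $n\ge2$, we obtain
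$$\beta\le\frac8n\cdot176\sqrt{\frac\beta\kappa}+768J\sqrt{\frac\beta{n\kappa}}\le1800J\sqrt{\frac\beta{n\kappa}}.$$
Hence $\omega\le\beta\le(1800J)^2/(n\kappa)$. □

*Proof of Theorem 3.1.* Let $J$ be the largest integer with $J2^J\le\log_2m$, and put $n=2^J$. Then $1\le J\le\log_2\log_2m$ and $\log_2m<4Jn$, so $n/J^2\ge\Gamma/4$. Choose $E$ of sufficiently large finite dimension. Lemmas 3.2 and 3.3 give
$$\omega\le B:=\frac{3600^2}{\kappa\Gamma}.$$
In case (i), this says $1-\varrho\le2B$. In case (ii), it says
$$N\ge\min\Big\{\frac1{48B},\frac\kappa{160\sqrt B}\Big\}.$$
Since $\kappa=\Lambda/(50\eta)$, both assertions follow. □

## 4. Computation and an Example

We first explain how to evaluate $S^\chi(x)$ under the assumptions of Theorem 2.1(i). For $\mu\ge0$, let $p$ solve the concave program
$$\max_{p\in\Delta}\Big\{\sum_ip_if_i(x)-\frac\chi2\Big\|\mathscr A(x)+\sum_ip_i\nabla f_i(x)\Big\|^2-\mu R(p)\Big\}.$$
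The vector $d(\mu)=\chi[\mathscr A(x)+\sum_ip_i\nabla f_i(x)]$ is unique, by strict convexity of the squared norm. By compactness of $\Delta$, it is bounded and continuous in $\mu$.

The optimality conditions show that (2.1)–(2.2) reduce to the scalar equation $\mu=\Lambda\|d(\mu)\|^2$. Its root is unique by Theorem 2.1 and can be located by bisection. Then $S^\chi(x)=x-d(\mu)$. This takes more arithmetic than one quadratic program, but no further evaluations of $\mathscr A$ or of the constraints.

The next example shows that shortening the step does not make the mappings of [12] nonexpansive.

**Example 4.1.** Fix $\gamma,\zeta>0$ and $r>\sqrt{\zeta/\gamma}$. In $\mathbb R^3$, let
$$\mathscr A(x)=x+(0,r,1),\qquad c_\pm(x)=(x_1\pm x_2)^2+\|x\|^2-x_3.$$
The feasible set is bounded and $(0,0,1/2)$ is a Slater point. So $(C_1)$–$(C_4)$ hold for suitable constants. We show that, for every $\chi>0$, neither $\Psi^\chi$ nor $T^{\chi,\zeta}$ is Lipschitz continuous near the origin.

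At $(0,t,0)$, both mappings have first coordinate zero, by symmetry. Now let $x=(t^{3/2},t,0)$ with $t\downarrow0$, and write
$$y=\Psi^\chi(x)=x-\chi\mathscr A(x)-\lambda_+\nabla c_+(x)-\lambda_-\nabla c_-(x),\qquad\lambda_\pm\ge0.$$
Since $0\in C_x$, the point $y$ stays bounded. So do the multipliers, because $y_3=-\chi+\lambda_++\lambda_-$. Hence $y_1=O(t)$ and $y_2=-\chi r+O(t)$.

The linearized constraints take the values $\ell_\pm=-y_3+O(t)$ at $y$. For small $t$, one of them must be active. Thus $y_3=O(t)$ and $\lambda_++\lambda_-\to\chi$. Moreover,
$$\ell_+-\ell_-=4(ty_1+t^{3/2}y_2-t^{5/2})=-4\chi rt^{3/2}+O(t^2)<0.$$
It follows that $\lambda_+=0$ and $y_1=(2\chi+o(1))t$.

For the point $w=x-\chi\zeta\mathscr A(y)$, the two sides of the inequality defining $W_x$ tend to $\chi^2\zeta$ and $\gamma\chi^2r^2$. So $w\in W_x$ for small $t$. Therefore $T^{\chi,\zeta}(x)=w$, which has first coordinate $-(2\chi^2\zeta+o(1))t$. Both mappings thus send two points at distance $t^{3/2}$ to points whose distance is at least a fixed multiple of $t$.

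We close with the limits of these results. The constants in Theorem 3.1 are large, so the separation from (1.1) is asymptotic in $m$. We have not determined the exact power of $\log\log m$. For $\Lambda/\eta<\log_2m$, the bound on the contraction factor remains sharp up to that power, but the iteration bound may not be. Finally, Theorem 3.1 concerns mappings that linearize the constraints once, at their argument, as those of [12] do. Whether a fixed larger number of linearizations permits a contraction constant independent of $m$ remains open.
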